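# The Critical Window at One Bit for Minimax Regret Quantiles under Mutual-Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound for one privacy mechanism does not show what privacy itself costs. We study the minimax regret quantile of \(K\)-armed Gaussian bandits over all mechanisms that satisfy the mutual-information (MI) constraint of Bongole, Zamani, Oechtering and Skoglund. We first show that the quantile is linear in the horizon \(T\) at every budget below \(\log 2\), that is, below one bit. We then prove our main converse: for \(K\ge4\) and budget \(\log2+\gamma\), the quantile is at least of order \(\min\{T,\gamma^{-(K-3)/2}\}\). Next, we construct a rule with this budget whose regret is sublinear once \(T/\log T\gg\gamma^{-(4K-7)}\). The least budget that permits learning is therefore \(\log2+T^{-\Theta(1/K)}\). Two arms behave differently. There, exactly one bit attains the non-private rate \(\sqrt{T\log(1/\delta)}\), for which coordinatewise Gaussian privatization needs a budget of order \(T\).

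## I. Introduction

The minimax quantile is the smallest loss that can be guaranteed with probability \(1-\delta\) under every model [2]. Bongole et al. [1] developed converse tools for this criterion in interactive problems and applied them under MI privacy. In their bandit model, the released transcript may carry at most \(\varepsilon\) nats about the realized rewards.

Their private bandit bound [1, Thm. 10] concerns mechanisms that add independent Gaussian noise to every reward. For two arms it implies
\[
\mathfrak M^{\rm GMI}(\delta;\varepsilon)\ge \frac T2\min\Big\{1,\sqrt{\tfrac1\varepsilon\log\tfrac1{4\delta(1-\delta)}}\Big\}. \tag{1}
\]
Thus no fixed budget permits learning with these mechanisms. The class of all MI-private rules is also defined in [1], but its minimax quantile is not evaluated there. We ask for which budgets and horizons the linear growth in (1) holds for every private rule.

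The answer depends on a particular feature of this model. Actions depend on past rewards, and rewards also reveal which actions were taken. An evenly balanced choice between two very different action sequences therefore leaks a full bit, however much noise goes into it. We show that learning forces such a choice under some model. All other decisions under that model must then be paid for from the excess \(\gamma=\varepsilon-\log2\). This is possible for every \(K\), but for \(K\ge4\) it takes \(\gamma^{-\Theta(K)}\) rounds.

### A. Contributions

- In Sections II and III, we review earlier work and fix the model.
- In Section IV, we prove linear lower bounds below one bit and, for \(K\ge4\), in a window of polynomial width above it.
- In Section V, we give a rate-optimal two-armed rule that leaks at most one bit, and a \(K\)-armed rule that learns just above one bit.
- In Section VI, we combine the bounds to locate the critical budget.
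- In Section VII, we state what remains open.

The appendix contains complete proofs.

## II. Related Work

### A. Minimax quantiles and privacy

Ma et al. [2] studied minimax quantiles in estimation, and [1] extended their approach to the interactive framework of Chen et al. [3]. Later work treats other information measures [4] and Bayesian tail risk under local differential privacy [5].

### B. Information-constrained learning

Bassily et al. [6] bound the information that a learner reveals about its sample, uniformly over distributions. Barnes and Özgür [7] show that such a bound limits the sensitivity of the output to the parameter, and Lemma 2 is an interactive form of their idea. Lemma 1(a) adapts to feedback the Haussler–Opper bound on mutual information through pairwise affinities [8]. Bayesian analyses such as [9] measure information about the unknown model, which is a different quantity.

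### C. Replicable bandits

Chen et al. [10] show that a list of \(K\) action sequences is necessary and sufficient for sublinear regret. Their upper bound implies that the budget \(\log K\) suffices. Their converse does not apply here, since a rule with little leakage may have many likely sequences. We borrow the use of topology from [11], [12]. Moving along a segment of models until an event has probability one half is standard in replicability lower bounds [13], [14].

### D. Positioning of the present paper

To our knowledge, the smallest budget previously known to permit learning was \(\log K\), and no linear lower bound was available for the full private class at a positive budget. We identify the critical budget as \(\log 2\) for every \(K\). For \(K\ge4\) we also bound its finite-horizon correction from both sides.

## III. The Private Bandit Framework and Quantile Criteria

A model is a vector \(\mu\in[0,1]^K\), with \(K\ge2\). In round \(i\le T\), a randomized rule uses the past to choose an arm \(A_i\in[K]\). The reward is \(S_i=\mu_{A_i}+Z_i\), where \(Z_i\) is a fresh standard Gaussian. The loss is \(L=\sum_i(\max_b\mu_b-\mu_{A_i})\).

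As in [1], the sensitive object is \(S=(S_1,\dots,S_T)\), and the released transcript \(Y\) contains \(A=(A_1,\dots,A_T)\). The data holder may process the raw rewards in any way.

**Definition 1 (Private minimax quantiles [1]).** A rule is \(\varepsilon\)-private if \(\sup_\mu I_\mu(S;Y)\le\varepsilon\). With \(\mathrm{ALG}\) ranging over such rules,
\[
\mathfrak M(\delta;\varepsilon)=\inf_{\rm ALG}\sup_\mu\ \inf\{r\ge0:P_\mu(L>r)\le\delta\},
\]
\[
\mathfrak M_-(\delta;\varepsilon)=\inf\{r\ge0:\inf_{\rm ALG}\sup_\mu P_\mu(L>r)\le\delta\}.
\]

We have \(\mathfrak M_-\le\mathfrak M\) by [1, Thm. 2]. Throughout, \(\delta\in(0,1/2)\). Then \(\mathfrak M_-\ge1\), because some arm is played first with probability at most \(1/2\). Truncating a rule increases neither \(I_\mu(S;A)\) nor the loss.

### A. Notation

Logarithms are natural, \(\|\cdot\|\) is the Euclidean norm, and \(h_2\) is the binary entropy. Consider a horizon \(t\). For \(x\in\mathbb R^K\) and sequences \(a,a'\in[K]^t\), write
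\[
x[a]=(x_{a_1},\dots,x_{a_t}),\qquad d_\mu(a,a')=\|\mu[a]-\mu[a']\|.
\]
Let \(f(a)\) be the vector of arm frequencies in \(a\). The pair \((A,S)\) has density
\[
p_\mu(a,s)=k(a|s)\,\varphi(s-\mu[a]). \tag{2}
\]
Here \(\varphi\) is the standard Gaussian density, and \(k\) is the product of the decision kernels, which does not depend on \(\mu\). We use three elementary facts.

- **(F1)** For a bounded predictable sequence \(x\), the variable \(\exp(\langle x,Z\rangle-\|x\|^2/2)\) has mean one. For \(x=(\nu-\mu)[A]\) it equals \(dP_\nu/dP_\mu\).
- **(F2)** If \(\|\mu-\nu\|_\infty\le\kappa/\sqrt t\), then \(\operatorname{TV}(P_\mu,P_\nu)\le\kappa/2\) by Pinsker's inequality, and \(|d_\mu-d_\nu|\le2\kappa\).
- **(F3)** Suppose the means in a set of arms exceed all other means by at least \(G/\sqrt t\). Then exactly one of \(a,a'\) plays in this set in at most a fraction \(d_\mu(a,a')^2/G^2\) of the rounds.

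## IV. Minimax Quantile Lower Bounds for All Mechanisms

We first derive two consequences of bounded leakage, which settle budgets below one bit. We then treat budgets at and just above one bit.

### A. Consequences of bounded leakage

**Lemma 1 (Concentration of the actions).**

(a) If \(A'\) is an independent copy of \(A\), then for every \(r>0\),
\[
P_\mu(d_\mu(A,A')\le r)\ge e^{-I_\mu(S;A)}-e^{-r^2/8}.
\]

(b) If \(I_\mu(S;A)\le\log2+\gamma\) with \(\gamma>0\), there is a sequence \(\bar a_\mu\), called a *center*, such that
\[
P_\mu(d_\mu(A,\bar a_\mu)\le r)\ge\tfrac12-C(\gamma+r^{-8})\qquad\text{for all }r>0,
\]
where \(C\) is an absolute constant.

**Lemma 2 (An insensitive time scale).** For all \(D,\kappa>0\) there is \(\Lambda\) with the following property. If \(T\ge\Lambda\) and \(I_\mu(S;A)\le1\), then some integer \(t\in[T/\Lambda,T]\) satisfies
\[
\operatorname{TV}\big(P_\mu^{A_{1:t}},P_\nu^{A_{1:t}}\big)\le\kappa\qquad\text{whenever }\|\nu-\mu\|_\infty\le D/\sqrt t .
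\]

**Theorem 1 (Below one bit).** For \(K\ge2\) and \(\varepsilon<\log2\), there is \(c=c(\varepsilon)>0\) such that \(\mathfrak M_-(\delta;\varepsilon)\ge cT\) for all \(T\).

*Proof sketch.* A strict majority of runs lies in one bounded ball. As the gap between two arms varies, this ball moves too slowly to pass from one arm to the other.

### B. The critical window

At one bit, the majority can jump between distant balls. The next lemma shows that such a jump removes nearly all other freedom in the actions, even among tied arms.

**Lemma 3 (Rigidity at a jump).** For \(K\ge4\) and \(\kappa\in(0,1/100)\), there are \(C,\beta_0>0\) with the following property. Consider a \((\log2+\gamma)\)-private rule with horizon \(t\) and \(\gamma>0\). Let \(v,w\in[1/4,3/4]^K\) satisfy \(\|v-w\|_\infty\le\kappa/\sqrt t\). Put \(r=d_v(\bar a_v,\bar a_w)\), and suppose that \(\beta:=\gamma+r^{-8}\le\beta_0\).

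Then there are two arms \(b,b'\) and a set \(E\) with \(P_v(A\notin E)\le13K\kappa\) such that the following holds. If \(a,a'\in E\) lie within \(d_v\)-distance \(r/4\) of the same one of \(\bar a_v,\bar a_w\), then they differ in at most \(Ct\sqrt\beta\) rounds once \(b\) and \(b'\) are identified.

**Theorem 2 (At and just above one bit).** For \(K\ge4\), there is \(c=c(K,\delta)>0\) such that, for all \(T\) and all \(\gamma\ge0\),
\[
\mathfrak M_-(\delta;\log2+\gamma)\ge c\,\min\big\{T,\ \gamma^{-(K-3)/2}\big\}.
\]
In particular, the quantile is linear in \(T\) at exactly one bit.

*Proof sketch.* We triangulate a simplex of models and map each vertex to the frequencies of a typical run. Small regret forces the image to have volume bounded below. Cells without a jump contribute little of this volume. By Lemma 3, the image of a cell with a jump is thin in \(K-3\) directions. Up to a small constant, these cells contribute \(O(\sqrt T\gamma^{(K-3)/4})\) in total.

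**Remark 1.** The minimax expected regret is at least \(\delta\,\mathfrak M(\delta;\varepsilon)\) [1, Cor. 1], so both theorems also bound it.

## V. Upper Bounds at and above One Bit

### A. Two-armed Gaussian bandits

**Theorem 3 (Exactly one bit suffices for two arms).** For \(K=2\) and \(\varepsilon\ge\log2\),
\[
\mathfrak M(\delta;\varepsilon)\le C\sqrt{T\log(1/\delta)},
\]
where \(C\) is an absolute constant.

*Proof sketch.* We use elimination with widely spaced thresholds, so that at most two outcomes are likely. The unlikely outcomes raise the entropy slightly above \(\log2\). The schedule is tuned so that the chance of confusing the two likely outcomes, given the rewards, more than cancels this excess.

### B. \(K\)-armed Gaussian bandits

Committing to an estimated best arm leaks about \(\log K\) when \(K\) distinguishable arms are equally likely to be chosen. We commit instead to a schedule of \(m\) blocks. Near any model, the possible schedules form at most two families. Within a family, they differ in a few blocks, and only between nearly tied arms.

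**Lemma 4 (Two families of schedules).** For \(K\ge2\) there is \(C=C(K)\ge1\) with the following property. For every \(m\ge1\) and \(\eta>0\), put \(\varrho=\eta/(Cm^{K-2})\). There are a function \(u:\mathbb R^K\to[0,1]\) and maps \(F^j:U_j\to[K]^m\) on \(U_0=\{u<1\}\) and \(U_1=\{u>0\}\) such that:

(a) \(u\) is \(1/(8\varrho)\)-Lipschitz in the sup norm;

(b) each map \(\nu\mapsto\nu_{F^j_i(\nu)}\) is continuous on \(U_j\) and is at least \(\max_b\nu_b-9^{K-2}\eta\);

(c) on any sup-norm ball of radius \(\varrho\) contained in \(U_j\), all but at most \(K-2\) of the coordinates \(F^j_i\) are constant.

**Theorem 4 (Learning just above one bit).** For \(K\ge3\) there is \(C=C(K)\) such that, for all \(T\) and all \(\gamma\in(0,1]\),
\[
\mathfrak M(\delta;\log2+\gamma)\le C\,T\left(\frac{\log(T/\delta)}{T\gamma^{4K-7}}\right)^{1/(2K-1)}.
\]

*Proof sketch.* After exploration, the data holder releases one noisy vector of sample means, and the learner follows a schedule from Lemma 4. The choice of family costs at most \(\log2\). Everything else costs at most \(\gamma\).

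## VI. Comparison of the Bounds

Let \(\varepsilon_*(T)=\inf\{\varepsilon:\mathfrak M(\delta;\varepsilon)\le\eta T\}\). Theorems 1–4 give the following.

**Corollary 1 (The critical budget).** Fix \(K\ge4\), \(\delta\), and a sufficiently small \(\eta>0\). There is \(C=C(K,\delta,\eta)\) such that, for large \(T\),
\[
T^{-2/(K-3)}\ \le\ \varepsilon_*(T)-\log2\ \le\ C\Big(\frac{\log T}{T}\Big)^{1/(4K-7)} .
\]

For fixed \(\varepsilon\) and \(\delta\le1/4\), the minimax quantile grows with \(T\) as follows.

| Budget | \(K=2\) | \(K=3\) | \(K\ge4\) |
|---|---|---|---|
| \(\varepsilon<\log2\) | \(\Theta(T)\) | \(\Theta(T)\) | \(\Theta(T)\) |
| \(\varepsilon=\log2\) | \(\Theta(\sqrt{T\log(1/\delta)})\) | open | \(\Theta(T)\) |
| \(\varepsilon>\log2\) | \(\Theta(\sqrt{T\log(1/\delta)})\) | \(o(T)\) | \(o(T)\) |

The square-root entries use the non-private lower bound of [1, Thm. 7], which has order \(\min\{T,\sqrt{T\log(1/\delta)}\}\). From one bit onward, privacy can therefore strengthen that bound by at most an absolute constant. The linear growth in (1) extends to all two-armed private rules exactly when \(\varepsilon<\log2\).

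## VII. Conclusion and Future Work

One bit is the critical budget for every number of arms. For \(K\ge4\), the horizon needed for learning diverges as \((\varepsilon-\log2)^{-\Theta(K)}\), while for two arms it does not diverge at all.

Our exponents \((K-3)/2\) and \(4K-7\) agree only in order, and the constants in the lower bounds are very small. We have not decided the case of three arms at exactly one bit. The converses also rely on the sensitive object being the realized reward sequence, so other choices need a separate analysis.

## Appendix: Proofs

### Proof of Lemma 1

(a) Let \(A''\) be a conditionally independent copy of \(A\) given \(S\). Then
\[
\operatorname{KL}(P_{S,A,A''}\,\|\,P_{S,A}\otimes P_A)=I(S;A).
\]
Set \(\Psi(s,a,a')=1\) if \(d_\mu(a,a')\le r\), and \(\Psi=\sqrt{\varphi(s-\mu[a'])/\varphi(s-\mu[a])}\) otherwise. Since \(\log\Psi\) is antisymmetric in \(a,a'\), we have \(E\log\Psi(S,A,A'')=0\). The Donsker–Varadhan inequality gives
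\[
e^{-I(S;A)}\le E\,\Psi(S,A,A').
\]
Condition on \(A'\) and put \(x=\mu[A']-\mu[A]\), which is predictable. On \(\{\|x\|>r\}\),
\[
\Psi=e^{\langle x/2,Z\rangle-\|x\|^2/8}\,e^{-\|x\|^2/8}.
\]
By (F1), this event contributes at most \(e^{-r^2/8}\) to \(E\Psi\). This proves (a).

(b) Write \(g_r(a)=P_\mu(d_\mu(A,a)\le r)\). Consider the powers of two with \(r\ge32\) and \(r^{-8}\ge\gamma\). If there are none, the claim is trivial for large \(C\). For each such \(r\), part (a) gives \(Eg_r(A)\ge\frac12-r^{-8}\).

Call \(a\) *\(r\)-good* if \(g_r(a)\ge\frac12-4r^{-8}\). A good sequence exists at the largest radius. Suppose that \(a\) is \(2r\)-good. The ball of radius \(3r\) around \(a\) has probability at least \(1/3\), and outside it \(g_r\le\frac12+r^{-8}/64\). If this ball contained no \(r\)-good sequence, then
\[
Eg_r(A)\le\tfrac12-\tfrac43r^{-8}+\tfrac1{64}r^{-8},
\]
a contradiction.

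Descending through the radii, we reach a sequence \(\bar a_\mu\) that is within \(3r\) of an \(r\)-good sequence for each radius \(r\) considered. Hence \(g_{4r}(\bar a_\mu)\ge\frac12-4r^{-8}\). Monotonicity in the radius gives (b). ∎

### Proof of Lemma 2

The noises \(Z_i,Z_{i+1},\dots\) are independent of \((Z_{<i},A_{\le i})\). Therefore
\[
I(Z;A)=\sum_iI(Z_{<i};A_i|A_{<i})=\sum_iI(S_{<i};A_i|A_{<i})\le I(S;A)\le1 .
\]
Take large integers \(q,n\), and put \(\Lambda=2q^n\) and \(t_0=\lfloor T/q^n\rfloor\). The noises in the blocks \((q^{l-1}t_0,q^lt_0]\), \(1\le l\le n\), are independent. Hence some block \(\mathcal B=(t/q,t]\) has \(I(Z_{\mathcal B};A)\le1/n\).

Factor \(dP_\nu/dP_\mu\) up to time \(t\) as \(W_0W_1\), where \(W_1\) involves the rounds in \(\mathcal B\). By (F1) and (F2),
\[
E|W_0W_1-W_1|=E|W_0-1|\le D/\sqrt q .
\]
Let \(P\) be the law of \((A,Z_{\mathcal B})\) and \(Q\) the product of its marginals. Then \(\|P-Q\|_1\le\sqrt{2/n}\) and \(E_Q[W_1|A]=1\). Moreover, \(EW_1^2\le e^{D^2}\) under both laws. For any event \(\mathcal E\) determined by \(A_{1:t}\), Cauchy–Schwarz with respect to \(|P-Q|\) gives
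\[
|P_\nu(\mathcal E)-P_\mu(\mathcal E)|\le D/\sqrt q+(2e^{D^2})^{1/2}(2/n)^{1/4}.
\]
This is at most \(\kappa\) for large \(q,n\). ∎

### Proof of Theorem 1

A \(K\)-armed rule can be run on two arms by duplicating one of them, so we may assume \(K=2\). Since \(\mathfrak M_-\ge1\), we may also take \(T\) large. Suppose that a private rule has \(P_\mu(L>cT)\le1/2\) for all \(\mu\).

Choose \(r_0,\kappa>0\) with \(e^{-\varepsilon}-e^{-r_0^2/8}\ge\frac12+2\kappa\). Apply Lemma 2 at \((1/2,1/2)\) with a large \(D\), and truncate the rule at \(t\). Consider the models \((1/2+G/\sqrt t,\,1/2)\) with \(|G|\le\sqrt t/2\). By Lemma 1(a), each has a ball of radius \(r_0\), around some sequence \(a_G\), with probability at least \(\frac12+2\kappa\).

Two such balls intersect if their action laws are within \(2\kappa\) in total variation. This holds when \(|G-G'|\le\kappa\), and also for the pair \(G=D\), \(G'=-D\). In either case, (F3) gives
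\[
|f_1(a_G)-f_1(a_{G'})|\le r_0^2\big(G^{-2}+G'^{-2}\big).
\]
Move from \(-\sqrt t/2\) to \(-D\) in steps of \(\kappa\), cross to \(D\), and continue to \(\sqrt t/2\). The total change in \(f_1(a_G)\) is \(O(r_0^2/(\kappa D))\), which is below \(1/4\) for large \(D\).

Each of the two end balls contains a sequence with regret at most \(c\Lambda t\). The frequency of the worse arm in each end sequence \(a_G\) is thus at most \(2c\Lambda+4r_0^2/t\). For small \(c\) and large \(T\), the total change exceeds \(1/2\), a contradiction. ∎

### Proof of Lemma 3

Implied constants depend only on \(K\) and \(\kappa\). We take \(\beta_0\) small, so that \(\gamma\) is small and \(r\) is large.

*Step 1: a balanced model.* By Lemma 1(b), there is \(r_0=r_0(\kappa)\) such that the balls
\[
B_0=\{a:d_v(a,\bar a_v)\le r_0\},\qquad B_1=\{a:d_w(a,\bar a_w)\le r_0\}
\]
have probability at least \(\frac12-\kappa\) under \(v\) and \(w\), respectively. By (F2), both have probability at least \(\frac12-2\kappa\) everywhere on the segment \([v,w]\).

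Let \(\lambda:\mathbb R^t\to\mathbb R\) be the affine function with gradient of norm \(1/r\) that equals \(0\) at \(v[\bar a_v]\) and \(1\) at \(v[\bar a_w]\). Define
\[
J=\mathbf 1\{\lambda(v[A])>\tfrac12\},\qquad M=\{a:|\lambda(v[a])-\tfrac12|\le\tfrac15\}.
\]
Lemma 1(b) with radius \(r/4\) shows that \(P_v(J=0)\) and \(P_w(J=1)\) are at least \(\frac12-O(\beta)\). By continuity, some \(\mu\in[v,w]\) has \(P_\mu(J=1)=\frac12+O(\beta)\).

Consider \(d_\mu\)-balls of radius \(r/10\). If such a ball is centered outside \(M\), then \(J\) is constant on it, so its probability is at most \(\frac12+O(\beta)\). If it is centered in \(M\), it misses \(B_0\cup B_1\), so its probability is at most \(4\kappa\le1/4\). Lemma 1(a) now gives
\[
\tfrac12-O(\beta)\le\tfrac12+O(\beta)-\tfrac14P_\mu(M).
\]
Thus \(P_\mu(M)=O(\beta)\).

*Step 2: \(J\) exhausts the budget at nearby models.* Choose orthonormal vectors \(e_1,\dots,e_{K-1}\) in the kernel of the linear functional \(h\mapsto E_\mu[J\langle h[A],Z\rangle]\) on \(\mathbb R^K\). Fix \(l\), and put
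\[
\rho=\beta^{1/4},\qquad h=\rho e_l/\sqrt t,\qquad \nu=\mu+h,\qquad W=dP_\nu/dP_\mu .
\]
We have \(\|h[A]\|\le\rho\), so \(\langle h[A],Z\rangle\) is \(\rho\)-sub-Gaussian by (F1). Taylor expansion gives
\[
E_\mu\big|W-1-\langle h[A],Z\rangle\big|=O(\rho^2),\qquad E_\mu(W-1)^4=O(\rho^4).
\]
The first bound yields \(P_\nu(J=1)=\frac12+O(\rho^2)\), and so \(H_\nu(J)=\log2-O(\beta)\). The second yields
\[
P_\nu(M)\le2P_\mu(M)+E_\mu[W\mathbf 1\{W>2\}]=O(\beta).
\]

Under \(\nu\), the difference \(r(\lambda(S)-\lambda(v[A]))\) is a standard Gaussian plus a term bounded by \(1\). Hence \(|\lambda(S)-\lambda(v[A])|\le1/10\), except with probability \(e^{-\Omega(r^2)}\). When this bound holds, \(|\lambda(S)-\frac12|\le1/10\) implies \(A\in M\), and any other value of \(\lambda(S)\) determines \(J\). By Fano's inequality,
\[
H_\nu(J|S)\le P_\nu(M)+e^{-\Omega(r^2)}+h_2\big(e^{-\Omega(r^2)}\big)=O(\beta).
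\]
Since \(J\) is a function of \(A\), the privacy constraint gives
\[
I_\nu(S;A|J)=I_\nu(S;A)-H_\nu(J)+H_\nu(J|S)=O(\beta). \tag{3}
\]
The same argument with \(h=0\) gives (3) at \(\mu\).

*Step 3: exchanging rewards.* Fix \(j\in\{0,1\}\), and take independent runs \((A,S)\) and \((A',S')\), each conditioned on \(J=j\). By (3) and Pinsker's inequality, their joint law is within \(O(\sqrt\beta)\) of the product of its four marginals. This holds under \(\mu\) and under \(\nu\). Exchanging \(S\) and \(S'\) therefore changes either law by \(O(\sqrt\beta)\) in total variation. Consequently, for \(x\in\{\mu,\nu\}\),
\[
R_x=\frac{p_x(A,S')\,p_x(A',S)}{p_x(A,S)\,p_x(A',S')}\qquad\text{satisfies}\qquad E_x|R_x-1|=O(\sqrt\beta).
\]
By Markov's inequality, \(|R_x-1|=O(\sqrt\beta)\) except with probability \(\kappa\) under \(x\). The two laws differ by \(O(\rho)\), by (F2).

In the quotient of the two ratios, the kernel \(k\) in (2) cancels:
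\[
R_\nu/R_\mu=\exp\big(-\langle h[A]-h[A'],\,S-S'\rangle\big).
\]
It follows that, under the product of the four marginals at \(\mu\),
\[
|\langle h[A]-h[A'],\,S-S'\rangle|=O(\sqrt\beta)\quad\text{except with probability }3\kappa. \tag{4}
\]

*Step 4: anti-concentration.* Let \(\bar a\) be the center of \(B_j\). Let \(\tilde P\) have density \(k(a|s)\varphi(s-\mu[\bar a])\), so that \(S\) is Gaussian with identity covariance under \(\tilde P\). By (F1),
\[
\tilde E\big[(dP_\mu/d\tilde P)^2\,e^{-d_\mu(A,\bar a)^2}\big]=1 .
\]
For any slab \(\mathcal S\subset\mathbb R^t\) of half-width \(y\), Cauchy–Schwarz gives
\[
P_\mu(A\in B_j,\ S\in\mathcal S)\le e^{(r_0+1)^2/2}\sqrt y .
\]
Also, \(P_\mu(J=j,A\notin B_j)\le3\kappa\) and \(P_\mu(J=j)\ge1/3\). For a small constant \(y\), every such slab therefore has conditional probability at most \(10\kappa\).

In (4), \(S\) is independent of \((A,A',S')\). Conditioning on that triple shows that \(\|h[A]-h[A']\|=O(\sqrt\beta)\) except with probability \(13\kappa\). Equivalently,
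\[
\|e_l[A]-e_l[A']\|^2=O(t\sqrt\beta).
\]

*Step 5: conclusion.* Let \(\Pi\) be the orthogonal projection onto the span of the \(e_l\), and let \(\mathbf 1_b\) denote the standard basis vectors. Summing over \(l\) gives
\[
\sum_{i\le t}\|\Pi(\mathbf 1_{A_i}-\mathbf 1_{A'_i})\|^2=O(t\sqrt\beta),
\]
except with probability \(13(K-1)\kappa\).

The kernel of \(\Pi\) is a line. The lines spanned by \(\mathbf 1_b-\mathbf 1_{b'}\) for different pairs meet at angles of at least \(60^\circ\). So at most one unordered pair of distinct arms has \(\|\Pi(\mathbf 1_b-\mathbf 1_{b'})\|<1/2\). Identify that pair, or any pair if there is none. Then \(A\) and \(A'\) differ in \(O(t\sqrt\beta)\) rounds.

By averaging, we may fix one value of \(A'\) for each \(j\). Let \(E\) consist of the sequences that differ in \(O(t\sqrt\beta)\) rounds from the fixed sequence with the same value of \(J\). Then \(P_v(A\notin E)\le13(K-1)\kappa+\kappa\le 13K\kappa\). Sequences within \(r/4\) of the same center have the same value of \(J\), so the triangle inequality completes the proof. ∎

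### Proof of Theorem 2

By monotonicity in the budget, we may assume \(\gamma>0\). By truncation and the bound \(\mathfrak M_-\ge1\), it suffices to prove \(\mathfrak M_-\ge c_1T\) when
\[
T_0\le T\le c_0\gamma^{-(K-3)/2},
\]
for suitable constants \(T_0,c_0,c_1\). In this range, \(\gamma\) is as small as we wish if \(c_0\) is small.

Fix \(\delta'\) with \(\max\{\delta,0.3\}<\delta'<1/2\), and suppose that a private rule has \(P_\mu(L>c_1T)\le\delta'\) for all \(\mu\). Choose \(\kappa<1/100\) with
\[
(1+14K\cdot K!)\,\kappa<\tfrac12-\delta'. \tag{5}
\]
Choose \(r_0\) so that Lemma 1(b) gives probability at least \(\frac12-\kappa\) at radius \(r_0\). Constants \(C\) below depend only on \(K\) and \(\delta\). Two large constants \(r_1\) and \(D\) will be chosen at the end, in that order.

*Step 1: the triangulation.* Let
\[
\Theta=\Big\{\mu:\ \mu_b\ge\tfrac14\text{ for all }b,\ \ \sum_b(\mu_b-\tfrac14)=\tfrac12\Big\},
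\]
and let \(\mu^0\) be its barycenter. Apply Lemma 2 at \(\mu^0\) with \(D\) and \(\kappa\), and truncate the rule at \(t\).

Take the standard edgewise (Freudenthal) triangulation of \(\Theta\) that divides each edge into \(\lceil\sqrt t/\kappa\rceil\) parts. Its cells have sup-norm diameter at most \(\kappa/\sqrt t\), and each vertex lies in at most \(K!\) cells.

Call a vertex *central* if it is within \(D/\sqrt t\) of \(\mu^0\) in sup norm. For large \(T_0\), no boundary vertex is central. The *span* of a cell is the maximum of \(d_v(\bar a_v,\bar a_w)\) over its vertices \(v,w\). A cell is a *jump cell* if its span is at least \(r_1\). For large \(r_1\), Lemma 3 applies to a maximizing pair of each jump cell. It gives a set \(E\) whose complement has probability at most \(14K\kappa\) at every vertex of that cell.

*Step 2: a map whose image has large volume.* Choose an arm \(b_0\) with \(E_{\mu^0}f_{b_0}(A)\le1/4\). For each vertex \(x\), choose a sequence \(a_x\) such that:

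1. \(a_x\in B_x:=\{a:d_x(a,\bar a_x)\le r_0\}\);
2. \(a_x\) belongs to the set \(E\) of every jump cell containing \(x\);
3. if \(x\in\partial\Theta\), then \(a_x\) has regret at most \(c_1\Lambda t\) under \(x\);
4. if \(x\) is central, then \(f_{b_0}(a_x)\le0.9\).

Requirement 4 fails with probability at most \(0.25/0.9+\kappa<\delta'\). At most one of requirements 3 and 4 applies to a given vertex. Hence (5) and a union bound show that \(a_x\) exists.

Extend \(x\mapsto f(a_x)\) affinely over the cells to a map \(\Phi\) from \(\Theta\) to the probability simplex. On the facet \(\mu_b=1/4\), arm \(b\) has gap at least \(1/(2K)\). For small \(c_1\), it follows that
\[
\Phi_b\le2Kc_1\Lambda\le\omega:=1/(20K)
\]
on this facet.

Consider the straight-line homotopy from \(\Phi\) to the affine bijection \(\mu\mapsto(2\mu_b-\frac12)_b\). On \(\partial\Theta\), it avoids every \(q\) with \(\min_bq_b>\omega\). By homotopy invariance of the degree, the image of \(\Phi\) contains
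\[
\mathcal Q=\Big\{q:\ \sum_bq_b=1,\ \ \min_bq_b>\omega,\ \ q_{b_0}>0.9\Big\}.
\]
This set has positive \((K-1)\)-dimensional volume, depending only on \(K\). Cells whose vertices are all central have images disjoint from \(\mathcal Q\). We show that the other cells cannot cover it.

*Step 3: the volume of one image.* Consider a cell with span \(r\), attained by \(v,w\). Sort the arms by their means under \(v\), and write the consecutive gaps as \(G_k/\sqrt t\), \(1\le k<K\). Put \(\theta_k=\min\{1,G_k^{-2}\}\).

Use as the \(k\)-th coordinate of the target the total frequency of the top \(k\) arms. Volume in these coordinates does not depend on the ordering. By (F3), two sequences at \(d_v\)-distance at most \(s\), where \(s\ge1\), differ in coordinate \(k\) by at most \(\min\{1,s^2\theta_k\}\).

If \(r<r_1\), the image of the cell therefore has volume at most
\[
C(r_1)\prod_k\theta_k. \tag{6}
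\]

Now let \(r\ge r_1\), and put \(\beta=\gamma+r^{-8}\). The balls \(B_v\) and \(B_w\) are disjoint. For every vertex \(x\) of the cell, \(B_x\) has \(P_v\)-probability above \(1/3\), so it meets \(B_v\) or \(B_w\). Thus \(a_x\) lies within \(d_v\)-distance \(3r_0+2\le r/4\) of \(\bar a_v\) or \(\bar a_w\). This divides the vertices into two groups.

The volume of the image is at most the absolute determinant of \(K-1\) columns. One column is \(f(a_w)-f(a_v)\), with entries at most \(C\min\{1,r^2\theta_k\}\). The other \(K-2\) columns are differences within a group.

Split each of these \(K-2\) columns into two parts. The first comes from rounds in which the two sequences exchange the arms \(b,b'\) of Lemma 3. It is a multiple of one fixed vector, and its entries are at most \(C\theta_k\) by (F3). The second comes from all other rounds. By (F3) and Lemma 3, its entries are at most \(C\min\{\theta_k,\sqrt\beta\}\).

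In the multilinear expansion of the determinant, terms containing two first parts vanish. The volume is therefore at most
\[
C\sum_{k\ne k'}\min\{1,r^2\theta_k\}\ \theta_{k'}\prod_{l\ne k,k'}\min\{\theta_l,\sqrt\beta\}. \tag{7}
\]

*Step 4: summation.* The ordering and the gaps determine \(v\). Hence at most \(C\) cells have their vector \((G_k)\) in any given unit cube. With \(\theta(G)=\min\{1,G^{-2}\}\), sums over the integers \(G\ge0\) satisfy
\[
\sum_G\theta(G)\le C,\qquad\sum_G\min\{1,r^2\theta(G)\}\le Cr,\qquad\sum_G\min\{\theta(G),\sqrt\beta\}\le C\beta^{1/4}.
\]
By (7), the jump cells with span in \([r,2r)\) contribute at most \(Cr(\gamma+r^{-8})^{(K-3)/4}\). All spans are at most \(\sqrt t\). Summing over \(r=r_1,2r_1,\dots\) and using \(K\ge4\), we find that the jump cells contribute at most
\[
C\big(\sqrt t\,\gamma^{(K-3)/4}+r_1^{-1}\big)\le C\big(\sqrt{c_0}+r_1^{-1}\big).
\]

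A cell with a non-central vertex has \(\max_kG_k\ge(D-1)/K\). By (6), the remaining cells contribute at most \(C'(r_1)/D\).

Choose \(r_1\) large, then \(D\) large, and \(c_0\) small. This fixes \(\Lambda\), and hence \(c_1\) and \(T_0\). The total is then smaller than the volume of \(\mathcal Q\), a contradiction. ∎

### Proof of Theorem 3

*The rule.* The case \(T=1\) is trivial. Put \(n_i=7^i\), and let \(N\) be the largest integer with \(2\sum_{i=0}^Nn_i\le T\). For a large absolute constant \(C_0\), set
\[
V=C_0\log(1/\delta),\qquad\tau_i=6^{N-i}\sqrt{V/n_N},\qquad V_i=n_i\tau_i^2=(36/7)^{N-i}V .
\]
In phase \(i=0,\dots,N\), pull each arm \(n_i\) times in a fixed order. Let \(D_i\) be the sample mean of arm 1 minus that of arm 2 in this phase. Draw an independent fair sign \(\zeta_i\). If \(|D_i|>\tau_i+\zeta_i/\sqrt{n_i}\), commit to the arm favored by \(D_i\). If the rule never commits, it starts phase \(N+1\), which the horizon cuts short. Only \(A\) is released.

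By symmetry, assume \(\Delta=\mu_1-\mu_2\ge0\). Drawing the rewards of all phases in advance, we may regard the \(D_i\) as independent \(\mathcal N(\Delta,2/n_i)\) variables.

*Regret.* We have \(|D_i-\Delta|\le\tau_i/3\) for all \(i\), except with probability \(\sum_i2e^{-V_i/36}\le\delta\). On this event, any commitment is correct, and phase \(i+1\) is entered only if \(\Delta\le2\tau_i\). Hence
\[
L\le1+\sum_{i\le N}2\tau_in_{i+1}=O(\sqrt{TV}).
\]

*Leakage.* Let \(X\) record the phase and the arm of commitment. It determines \(A\), so \(I(S;A)\le H(X)-H(X|S)\). Write \(x_i\) for commitment to arm 1 after phase \(i\), and \(x_{N+1}\) for no commitment.

Let \(s\) be the smallest index with \(\Delta\ge\tau_s/3\), or \(s=N\) if there is none. Then
\[
H(X)\le h_2(P(x_s))+\mathcal E,\qquad\mathcal E=\sum_{x\ne x_s,x_{s+1}}P(x)\log\frac e{P(x)} .
\]
The outcomes in \(\mathcal E\) are of three kinds:

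- A commitment after phase \(i<s\) has probability at most \(2\exp\big(-(\sqrt{n_i}(\tau_i-\Delta)-1)^2/4\big)\).
- A commitment to arm 2 after phase \(s\) has probability at most \(\exp\big(-(\sqrt{n_s}(\tau_s+\Delta)-1)^2/4\big)\).
- If \(s<N\), there are \(O(\log V_s)\) later outcomes. Their total probability is at most \(\exp\big(-(\sqrt{n_{s+1}}(\Delta-\tau_{s+1})-1)^2/4\big)\).

These bounds give \(\mathcal E\le e^{-\Omega(V_s)}\). If \(|\Delta-\tau_s|\ge5/\sqrt{n_s}\), then \(P(x_s)\notin(0.1,0.9)\), and so \(H(X)<\log2\).

Suppose now that \(|\Delta-\tau_s|<5/\sqrt{n_s}\). Up to \(O(\sqrt{V_s})\), the three exponents are \(\frac{25}{28}V_s\) (for \(i=s-1\)), \(V_s\), and \(\frac{175}{144}V_s\). For \(i\le s-2\), the exponent exceeds \(V_i/5\ge5V_s\). Thus
\[
H(X)\le\log2+\exp\big(-\tfrac{25}{28}V_s+O(\sqrt{V_s})\big). \tag{8}
\]

Let \(\mathcal R\) be the set of reward sequences satisfying the following conditions:

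- \(|D_i|<\tau_i-1/\sqrt{n_i}\) for \(i<s\), and \(|D_s-\tau_s|<1/\sqrt{n_s}\);
- the rounds that phase \(s+1\) would assign to arm 1 have average reward at least \(\mu_1\);
- the rounds that it would assign to arm 2 have average reward at most \(\mu_1-\Delta/2\).

A condition on an empty set of rounds is omitted. On \(\mathcal R\), the sign \(\zeta_s\) alone decides between \(x_s\) and \(x_{s+1}\). For \(s<N\), this uses \(\Delta/2>\tau_{s+1}+1/\sqrt{n_{s+1}}\).

The two action sequences differ only in the at most \(7n_s\) rounds of the third condition. That condition makes the Gaussian factor in (2) at least as large for \(x_{s+1}\) as for \(x_s\). So \(P(x_s|S)\le1/2\) on \(\mathcal R\).

The first condition together with \(\zeta_s=-1\) has probability bounded below by an absolute constant, and it leads to \(x_s\). All later rewards are then independent \(\mathcal N(\mu_1,1)\) variables. Therefore
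\[
H(X|S)\ge P(X=x_s,S\in\mathcal R)\log2\ge c\,P\Big(\mathcal N(0,1)\ge\tfrac{\Delta\sqrt{7n_s}}2\Big)\ge\exp\big(-\tfrac78V_s-O(\sqrt{V_s})\big).
\]
Since \(7/8<25/28\), this exceeds the last term of (8) when \(C_0\) is large. Hence \(I(S;A)\le\log2\). ∎

### Proof of Lemma 4

For \(K=2\), let \(u\) be \(\frac12+(\nu_2-\nu_1)/\eta\) clipped to \([0,1]\), and take \(F^0_i\equiv1\) and \(F^1_i\equiv2\).

Suppose that \(u,F^0,F^1\) have been built for the first \(K-1\) arms, with error \(\eta'=9^{K-3}\eta\). Define
\[
z=\frac{\nu_K-\max_{b<K}\nu_b}{\eta'},\qquad x=(m+7)u-3,\qquad y=z-6\sin(\pi x).
\]
Let \(\psi\) be \(y\) clipped to the interval \([-2-x,\ m+3-x]\). Since \(x\in[-3,m+4]\), the following implications hold:

- \(\psi>-1\) implies \(u<1\), and \(\psi<1\) implies \(u>0\);
- \(\psi>1\) implies \(y>1\), and \(\psi<-1\) implies \(y<-1\);
- if \(|\psi|<2\), then \(x\ge0\) implies \(y>-2\), and \(x\le m+1\) implies \(y<2\).

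Let \(\chi\) interpolate linearly between the points \((-2,1),(-1,0),(1,1),(2,0)\), and be constant outside \([-2,2]\). Put \(u'=\chi(\psi)\). Then
\[
\{u'<1\}=\{\psi>1\}\sqcup\{-2<\psi<1\},\qquad\{u'>0\}=\{-1<\psi<2\}\sqcup\{\psi<-1\}.
\]
Define the new schedules on these four open sets as follows.

| Set | Schedule |
|---|---|
| \(\psi>1\) | arm \(K\) in every block |
| \(-1<\psi<2\) | \(F^0\), modified |
| \(-2<\psi<1\) | \(F^1\), modified |
| \(\psi<-1\) | \(F^1\) |

By the first implication, each old schedule is used only where it is defined.

To modify \(F^j\), put \(z_i=(\nu_K-\nu_{F^j_i(\nu)})/\eta'\). This function is continuous and lies in \([z,z+1]\). Replace the arm in block \(i\) by \(K\) exactly when
\[
x\ge i+\tfrac14,\qquad\text{or}\qquad|x-i|<\tfrac14\ \text{ and }\ (-1)^iz_i>0 .
\]

We check (b). At \(x=i\pm\frac14\), the third implication gives \(|z_i-6\sin\pi x|<3\), while \((-1)^i6\sin\pi x=\pm3\sqrt2\). So the decision to replace is locally constant there. Elsewhere it can change only where \(z_i=0\), that is, where the two arms have equal values. This proves continuity.

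By the second and third implications, \(z>-8\) whenever arm \(K\) is used, and \(z<8\) whenever the old arm is kept. The new error is therefore at most \(9\eta'\).

For (a), we have \(\operatorname{Lip}(u')\le2/\eta'+6\pi(m+7)\operatorname{Lip}(u)=O(m^{K-2}/\eta)\).

For (c), a ball contained in a new domain lies in one of the four sets. If \(C\) is large, \(x\) varies by less than \(1/2\) on the ball, so its range meets at most one interval \([i-\frac14,i+\frac14]\). Hence at most one further coordinate is non-constant. ∎

### Proof of Theorem 4

For a large constant \(C_1=C_1(K)\), define \(\eta\) by
\[
T\eta^{2K-1}\gamma^{4K-7}=C_1\log(T/\delta).
\]
We must achieve regret \(O(\eta T)\), so we may assume \(\eta<1/(2K)\). Then \(T\eta\gamma^2\ge C_1\log2\). Put
\[
n=\lceil\eta T\rceil,\qquad\sigma^2=\frac{2K}{n\gamma},\qquad m=\Big\lceil\frac{32K^2T\sigma^2}\gamma\Big\rceil=O\Big(\frac1{\eta\gamma^2}\Big).
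\]
For large \(C_1\), we have \(Kn\le T\), \(m\le T\) and \(\gamma\ge1/T\). Take \(u,F^0,F^1,\varrho\) from Lemma 4.

*The rule.* Pull each arm \(n\) times. Release the vector \(\nu\) of sample means plus independent \(\mathcal N(0,\sigma^2)\) noise in each coordinate. Put \(j=\mathbf 1\{u(\nu)>1/2\}\). Divide the remaining rounds into \(m\) blocks of length at most \(2T/m\), and play \(F^j_i(\nu)\) in block \(i\). The transcript \(Y=(\nu,A)\) is a function of \(\nu\).

*Regret.* Let \(\mathcal G=\{\|\nu-\mu\|_\infty\le\varrho\}\). Each coordinate of \(\nu-\mu\) has variance at most \(2\sigma^2\), and
\[
\varrho^2/\sigma^2\ge c(K)\,T\eta^{2K-1}\gamma^{4K-7}.
\]
Hence \(P(\mathcal G^c)\le2Ke^{-\varrho^2/(4\sigma^2)}\le(\delta/T)^2\) for large \(C_1\). On \(\mathcal G\), part (b) of Lemma 4 gives
\[
L\le Kn+T(9^{K-2}\eta+2\varrho)=O(\eta T).
\]

*Leakage.* Split \(S\) into the exploration rewards \(S'\) and the later rewards \(S''\). They are conditionally independent given \(\nu\), so
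\[
I(S;Y)\le I(S';\nu)+I(S'';\nu)\le\frac K2\log\Big(1+\frac1{n\sigma^2}\Big)+\log2+I(S'';\nu\,|\,j).
\]
The first term on the right is at most \(\gamma/4\).

On \(\mathcal G\), part (a) shows that the ball of radius \(\varrho\) around \(\mu\) lies in \(U_j\). On this ball, \(\nu\mapsto\nu_{F^j_i(\nu)}\) is a continuous selection among the coordinate functions, so it is \(1\)-Lipschitz. Consequently,
\[
\big|\mu_{F^j_i(\nu)}-\mu_{F^j_i(\mu)}\big|\le2\|\nu-\mu\|_\infty .
\]
By part (c), the left side vanishes for all but \(K-2\) blocks.

Given \(j\), compare the law of \(S''\) with the Gaussian reward law of the schedule \(F^j(\mu)\), or with a standard Gaussian if \(\mu\notin U_j\). Conditional mutual information is at most the average divergence to any such reference law. Hence
\[
I(S'';\nu\,|\,j)\le\frac{4KT}m\,E\|\nu-\mu\|_\infty^2+\frac T2P(\mathcal G^c)\le\frac{8K^2T\sigma^2}m+\frac{\delta^2}{2T}\le\frac\gamma2 .
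\]
Thus \(I_\mu(S;Y)\le\log2+\gamma\) for every \(\mu\). ∎
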